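# Degrees of Explanatory Power in Paraconsistent Abduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Two languages of hypotheses have been proposed for abduction in Belnap–Dunn logic, one based on the connective $\circ$ and one on $\triangle$. They solve incomparable sets of problems. We compare all choices of one-variable literals that include the propositional literals, treat $p$ and $\neg p$ alike, and may be applied to every variable. For theories and observations over $\{\neg,\wedge,\vee\}$, these choices have exactly nine degrees of explanatory power. The greatest is reached by using $\circ$ and $\triangle$ together. We then prove an abductive converse of the variable-sharing property: two such formulas depend on a common literal iff one explains the other with the help of a $\triangle$-term. This equivalence holds in no other degree. Finally, when all propositional literals are admitted as hypotheses, the existence of a proper explanation is $\mathsf{NP}$-complete, and it is decidable in polynomial time if the theory and the observation are in CNF. The corresponding classical problems are $\Sigma^{\mathsf P}_2$-complete and $\mathsf{NP}$-complete.

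## 1 Introduction

In logic-based abduction (Eiter and Gottlob 1995), we are given a theory $\Gamma$ and an observation $\chi$ that does not follow from it. A *proper solution* is a conjunction of literals that is consistent with $\Gamma$, entails $\chi$ together with $\Gamma$, and does not entail $\chi$ alone. In classical propositional logic ($\mathsf{CPL}$), there is no doubt about what a literal is. With four truth values, there are fifteen satisfiable statements about a single variable. What can be explained depends on which of them we admit.

**Abduction in Belnap–Dunn Logic.** Bienvenu, Inoue, and Kozhemiachenko (2024), henceforth BIK, study abduction in the paraconsistent logic $\mathsf{BD}$ of Dunn (1976) and Belnap (1977). Their theories and observations use $\neg$, $\wedge$, and $\vee$. Their solutions use one of two larger sets of literals. The first adds $\circ p$ and $\bullet p$ ('the information on $p$ is reliable' and 'unreliable'). The second adds $\neg\triangle p$ and $\neg\triangle\neg p$ ('nothing supports $p$' and 'nothing refutes $p$').

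BIK show that each set solves a problem that the other does not, and they describe the solutions in each language that have an equivalent in the other. However, some problems need both languages at once.

**Example 1.** A log records that a sensor has sent some reading ($p\vee\neg p$) or that a door has been reported open ($q$). Thus $\Gamma=\{p\vee\neg p\vee q\}$. We wish to explain a report $\neg q$ that the door is closed. Neither set of literals provides a proper solution (see Section 3.2). The mixed term $\neg\triangle p\wedge\neg\triangle\neg p\wedge\bullet q$ does: the sensor is silent, and the information about the door is unreliable.

Would a third connective explain still more? How many essentially different choices of literals are there, and how hard is it to tell whether an observation can be explained at all? To our knowledge, these questions have not been considered.

**Related Work.** When the set of admissible hypotheses is part of the input, solution existence is $\Sigma^{\mathsf P}_2$-complete in $\mathsf{CPL}$ (Eiter and Gottlob 1995), in both languages of BIK (Theorem 13), and in Łukasiewicz logic (Inoue and Kozhemiachenko 2025). Creignou, Schmidt, and Thomas (2010) classify classical abduction by the connectives available, including the monotone ones, again with prescribed hypotheses. Haak et al. (2026) handle inconsistent theories by repairs instead of additional truth values.

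In $\mathsf{CPL}$, proper explanation with unrestricted hypotheses is closely related to *novelty* (Greiner and Genesereth 1983; Marquis 1991), whose complexity was studied by Lang, Liberatore, and Marquis (2002). The same authors (2003, §3.2) observe that a classical formula depends on a literal iff it yields that literal in some non-trivial context. Section 4 proves a result of this kind for two arbitrary formulas of $\mathsf{BD}$. We take the representation of literals by sets of truth values from signed logic (cf. Hähnle 2001).

**Contributions.** We consider *vocabularies*: choices of one-variable literals that include $p$ and $\neg p$, treat them alike, and apply to every variable. Unless stated otherwise, theories and observations use only $\neg$, $\wedge$, and $\vee$.

We show that vocabularies have exactly nine degrees of explanatory power, and that the two vocabularies of BIK jointly attain the greatest. We characterise the degree of $\triangle$ by the sharing of essential literals, and the greatest degree by the sharing of essential variables.

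We also show that proper solution existence falls from $\Sigma^{\mathsf P}_2$ to $\mathsf{NP}$ once every propositional literal is a hypothesis, whatever other one-variable hypotheses are present. If the theory and observation are in CNF, it falls to $\mathsf P$. Lastly, with all one-variable literals as hypotheses, we determine which vocabularies may occur in theories and observations before $\Sigma^{\mathsf P}_2$-hardness returns.

**Plan of the Paper.** Section 2 gives the definitions. Section 3 classifies vocabularies, Section 4 deals with variable sharing, and Section 5 with complexity. Section 6 discusses what remains open.

## 2 $\mathsf{BD}$ and its Vocabularies

Let $\mathbf 4=\{\mathbf T,\mathbf F,\mathbf B,\mathbf N\}$ (true, false, both, neither). The *information order* is given by $\mathbf N<\mathbf T<\mathbf B$ and $\mathbf N<\mathbf F<\mathbf B$. A *valuation* of a finite set $X$ of variables is an element of $\mathbf 4^X$. We order valuations pointwise and write $v[p\mapsto a]$ for $v$ with the value of $p$ changed to $a$.

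The language $\mathcal L_{\mathsf{BD}}$ has the connectives $\neg,\wedge,\vee$ and no constants. The De Morgan and double negation laws hold, so we take all formulas to be in negation normal form. A valuation $v$ *satisfies* $p$ if $v(p)\in\{\mathbf T,\mathbf B\}$, and $\neg p$ if $v(p)\in\{\mathbf F,\mathbf B\}$. It satisfies a conjunction if it satisfies both conjuncts, and a disjunction if it satisfies some disjunct. Entailment $\models_{\mathsf{BD}}$ is preservation of satisfaction.

Identifying a valuation with the set of propositional literals that it satisfies gives an order isomorphism
$$\mathbf 4^X\cong\{0,1\}^{2|X|}.\tag{1}$$
Under (1), each formula of $\mathcal L_{\mathsf{BD}}$ is a monotone Boolean function (cf. BIK, Lemma 1). It is satisfied by the constant valuation $\mathbf B$ and not by the constant valuation $\mathbf N$.

**Definition 1 (Signed literals).** A *sign* is a non-empty set $A\subseteq\mathbf 4$. The *signed literal* $p{:}A$ is satisfied by $v$ iff $v(p)\in A$. A *term* is a conjunction of signed literals.

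We write signs without braces or commas. Every satisfiable one-variable formula of a truth-functional expansion of $\mathsf{BD}$ has the same models as a signed literal. For the literals of BIK, the signs are as follows.

| Literal | $p$, $\triangle p$ | $\neg p$, $\triangle\neg p$ | $\neg\triangle p$ | $\neg\triangle\neg p$ | $\circ p$ | $\bullet p$ |
|---|---|---|---|---|---|---|
| Sign | $\mathbf{TB}$ | $\mathbf{FB}$ | $\mathbf{FN}$ | $\mathbf{TN}$ | $\mathbf{TF}$ | $\mathbf{BN}$ |

**Definition 2 (Problems and solutions).** An *abduction problem* is a triple $\langle\Gamma,\chi,\mathsf H\rangle$, where $\Gamma\cup\{\chi\}\subseteq\mathcal L_{\mathsf{BD}}$ is finite, $\Gamma\not\models_{\mathsf{BD}}\chi$, and $\mathsf H$ is a finite set of signed literals. A *proper solution* is a term $\tau$ over $\mathsf H$ such that $\Gamma\cup\{\tau\}$ is satisfiable, $\Gamma,\tau\models_{\mathsf{BD}}\chi$, and $\tau\not\models_{\mathsf{BD}}\chi$. The problem is *solvable* if it has a proper solution.

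There are finitely many terms over $\mathsf H$ up to equivalence. Hence a problem is solvable iff it has a minimal solution in either of the two senses of BIK. Literals about variables outside $\Gamma\cup\{\chi\}$ can be deleted from a proper solution, so we let $X$ be the set of variables of $\Gamma\cup\{\chi\}$.

**Definition 3 (Vocabularies).** The *mirror image* $\neg A$ of a sign $A$ is obtained by exchanging $\mathbf T$ and $\mathbf F$. A *vocabulary* is a set $\mathcal V$ of signs that contains $\mathbf 4$ and $\mathbf{TB}$ and is closed under mirror images and non-empty intersections. We call $\langle\Gamma,\chi\rangle$ *$\mathcal V$-solvable* if it is solvable with $\mathsf H=\{p{:}A\mid p\in X,\ A\in\mathcal V\}$.

The two closure conditions say that a connective may be applied to $\neg p$ as well as to $p$, and that literals may be conjoined. Let $\mathcal V[A_1,\ldots,A_k]$ be the least vocabulary containing $A_1,\dots,A_k$, and let $\mathcal V_{\mathsf{all}}$ consist of all signs. The least vocabulary is $\mathcal V_0=\{\mathbf 4,\mathbf{TB},\mathbf{FB},\mathbf B\}$. Those of BIK are
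$$\mathcal V_\circ=\mathcal V_0\cup\{\mathbf{TF},\mathbf{BN},\mathbf T,\mathbf F\},\qquad \mathcal V_\triangle=\mathcal V_0\cup\{\mathbf{TN},\mathbf{FN},\mathbf T,\mathbf F,\mathbf N\}.$$

**Convention 1.** Given $\Gamma$ and $\chi$, let $U$ be the set of valuations that satisfy $\Gamma$, and $D$ the set of valuations that do not satisfy $\chi$. Then $U$ is closed upwards and $D$ is closed downwards.

**Definition 4 (Boxes).** A *box* is a product $R=\prod_{p\in X}R_p$ of signs, called its *sides*. It is a *$\mathcal V$-box* if all its sides lie in $\mathcal V$. It is *good* if it meets $U$, meets $D$, and is disjoint from $U\cap D$.

The models of a satisfiable term form a box, and the term is a proper solution iff this box is good. In a good box, the points of $U$ satisfy both $\Gamma$ and $\chi$, and the points of $D$ satisfy neither.

## 3 Explanatory Power of Vocabularies

**Definition 5.** We write $\mathcal V\preceq\mathcal W$ if every $\mathcal V$-solvable problem is $\mathcal W$-solvable, and $\mathcal V\approx\mathcal W$ if $\mathcal V\preceq\mathcal W\preceq\mathcal V$. The classes of $\approx$ are the *degrees of explanatory power*.

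### 3.1 Exchanging Literals

We will turn solutions into other, usually inequivalent, solutions by changing one side at a time. Write $R[p\mapsto A]$ for $R$ with the side $R_p$ replaced by $A$.

**Lemma 1.** *Let $R$ be a good box and $p\in X$. Put*
$$u=\{a\in\mathbf 4\mid R[p\mapsto\{a\}]\text{ meets }U\},\qquad d=\{a\in\mathbf 4\mid R[p\mapsto\{a\}]\text{ meets }D\}.$$
*Then $u$ is closed upwards, $d$ is closed downwards, and both meet $R_p$. If a sign $A$ meets both $u$ and $d$, and $A\cap u\cap d\subseteq R_p$, then $R[p\mapsto A]$ is good.*

*Proof.* The first claim follows from the corresponding properties of $U$, $D$, and $R$. Since $A$ meets $u$ and $d$, the new box meets $U$ and $D$. If it contained some $v\in U\cap D$, then $v(p)\in A\cap u\cap d\subseteq R_p$. So $v\in R$, which is impossible. ∎

**Lemma 2.** *In a good box, each of the following replacements of a side can be made so that the box stays good:*

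- *(a) $\mathbf{TF}$ or $\mathbf{TFN}$ by one of $\mathbf T$, $\mathbf F$, $\mathbf 4$;*
- *(b) $\mathbf{TFB}$ by one of $\mathbf{TB}$, $\mathbf{FB}$;*
- *(c) $\mathbf{TBN}$ or $\mathbf{FBN}$ by $\mathbf{BN}$;*
- *(d) an arbitrary side either by one of its singleton subsets or by $\mathbf{BN}$.*

*Proof.* We apply Lemma 1 to the side $R_p$. Note that $\mathbf B\in u$ and $\mathbf N\in d$.

(a) If $\mathbf T$ or $\mathbf F$ lies in $u\cap d$, we use that singleton. Suppose that neither does. Since $u$ meets $R_p$ and is closed upwards, it contains $\mathbf T$ or $\mathbf F$. That value is outside $d$, so $\mathbf B\notin d$. Hence $u\cap d\subseteq\{\mathbf N\}$. If $R_p=\mathbf{TF}$, then $d$ also contains $\mathbf T$ or $\mathbf F$. That value is outside $u$, so $\mathbf N\notin u$. For both sides we obtain $u\cap d\subseteq R_p$, and we can use $\mathbf 4$.

(b) Since $d$ meets $\mathbf{TFB}$ and is closed downwards, it contains some $a\in\{\mathbf T,\mathbf F\}$. We use $\{a,\mathbf B\}\subseteq R_p$.

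(c) The sign $\mathbf{BN}$ meets $u$ and $d$ and is contained in $R_p$.

(d) If some $a$ lies in $R_p\cap u\cap d$, we use $\{a\}$. Otherwise $R_p$ has an element outside $d$ and an element outside $u$. Then $\mathbf B\notin d$ and $\mathbf N\notin u$, so $\mathbf{BN}\cap u\cap d=\varnothing$ and we use $\mathbf{BN}$. ∎

**Theorem 1.** *Let $\langle\Gamma,\chi\rangle$ be an abduction problem.*

1. *If it is $\mathcal V_{\mathsf{all}}$-solvable, it has a proper solution that, for each variable $p$, either fixes the value of $p$ or asserts just $\bullet p$. In particular, it has one composed of $\triangle$-literals and literals $\bullet p$.*
2. *If it has a proper solution in $\mathsf{CPL}$, it is $\mathcal V[\mathbf T]$-solvable, and hence both $\mathcal V_\circ$-solvable and $\mathcal V_\triangle$-solvable.*

*Proof.* For Statement 1, apply Lemma 2(d) to each side in turn. All singletons belong to $\mathcal V_\triangle$.

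For Statement 2, satisfaction is classical on $\{\mathbf T,\mathbf F\}^X$. Thus the classical models of a proper classical solution form a good box with sides among $\mathbf T$, $\mathbf F$, and $\mathbf{TF}$. Apply Lemma 2(a) to each side $\mathbf{TF}$. ∎

So no further one-variable literal adds explanatory power to the two languages of BIK taken together. Moreover, $\triangle$-terms explain everything that classical terms do, although they cannot express $\circ p$.

### 3.2 The Nine Degrees

We use four test problems:
$$\mathbb P_1=\langle\{\neg p\vee q\},\,p\wedge q\rangle,\qquad \mathbb P_2=\langle\{p\vee\neg p\vee q\},\,q\rangle,$$
$$\mathbb P_3=\langle\{p\},\,\neg p\rangle,\qquad \mathbb P_4=\langle\{p\vee\neg p\},\,p\rangle.$$
Here $\mathbb P_2$ is Example 3 of BIK, and $\mathbb P_3$ is their Example 2 without its redundant premise.

**Lemma 3.** *For every vocabulary $\mathcal V$:*

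1. *$\mathbb P_1$ is $\mathcal V$-solvable iff $\mathbf T\in\mathcal V$;*
2. *$\mathbb P_2$ is $\mathcal V$-solvable iff $\mathbf N\in\mathcal V$;*
3. *$\mathbb P_3$ is $\mathcal V$-solvable iff $\mathbf{BN}\in\mathcal V$;*
4. *$\mathbb P_4$ is $\mathcal V$-solvable iff $\mathbf{TN}\in\mathcal V$ or $\mathbf{BN}\in\mathcal V$.*

*Proof.* For $\mathbb P_1$, the box $\mathbf T\times\mathbf 4$ is good. Conversely, let $R$ be good, with $x\in R\cap U$, $y\in R\cap D$, and $a\in R_p$. Then $x$ satisfies $q$ and $y$ does not. The point $x[p\mapsto a]$ lies in $R\cap U$, so it satisfies $p$. The point $y[p\mapsto a]$ lies in $R\cap D$, so it does not satisfy $\neg p$. Hence $a=\mathbf T$, and $R_p=\mathbf T$.

For $\mathbb P_2$, the box $\mathbf N\times\mathbf 4$ is good. If $R$ is good, $y\in R\cap D$, and $a\in R_p$, then $y[p\mapsto a]\in R\cap D$. This point satisfies neither $p$ nor $\neg p$, so $R_p=\mathbf N$.

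For $\mathbb P_3$, we have $U=\mathbf{TB}$ and $D=\mathbf{TN}$, so the good signs are $\mathbf{BN}$ and $\mathbf{FBN}$. For $\mathbb P_4$, we have $U=\mathbf{TFB}$ and $D=\mathbf{FN}$, so the good signs are $\mathbf{TN}$, $\mathbf{BN}$, and $\mathbf{TBN}$. A vocabulary that contains $\mathbf{TBN}$ or $\mathbf{FBN}$ contains both, and hence their intersection $\mathbf{BN}$. ∎

In Example 1, the argument for $\mathbb P_2$ forces $R_p=\mathbf N$, which is not in $\mathcal V_\circ$. The argument for $\mathbb P_3$ then forces $R_q\in\{\mathbf{BN},\mathbf{FBN}\}$, and neither sign is in $\mathcal V_\triangle$.

**Theorem 2.** *For vocabularies $\mathcal V$ and $\mathcal W$, we have $\mathcal V\preceq\mathcal W$ iff every $\mathcal V$-solvable test problem is $\mathcal W$-solvable. There are exactly nine degrees. They are listed in Table 1 and are ordered by inclusion of the sets in its last column.*

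| Representative | Formulas added to the propositional literals $l$ | Tests solved |
|---|---|---|
| $\mathcal V_0$ | none | none |
| $\mathcal V[\mathbf T]$ | $l\wedge\circ l$ | 1 |
| $\mathcal V[\mathbf N]$ | $p{:}\mathbf N$ | 2 |
| $\mathcal V[\mathbf T,\mathbf N]$ | $l\wedge\circ l$, $\ p{:}\mathbf N$ | 1, 2 |
| $\mathcal V_\triangle$ | $\neg\triangle l$ | 1, 2, 4 |
| $\mathcal V[\mathbf{BN}]$ | $\bullet p$ | 3, 4 |
| $\mathcal V[\mathbf T,\mathbf{BN}]\approx\mathcal V_\circ$ | $l\wedge\circ l$, $\ \bullet p$ | 1, 3, 4 |
| $\mathcal V[\mathbf N,\mathbf{BN}]$ | $p{:}\mathbf N$, $\ \bullet p$ | 2, 3, 4 |
| $\mathcal V[\mathbf T,\mathbf N,\mathbf{BN}]\approx\mathcal V_{\mathsf{all}}$ | $l\wedge\circ l$, $\ p{:}\mathbf N$, $\ \bullet p$ | 1, 2, 3, 4 |

*Table 1: The degrees of explanatory power. They form a three-dimensional cube with one edge subdivided by the degree of $\mathcal V_\triangle$.*

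*Proof.* The 'only if' direction is trivial. Suppose that $\mathcal W$ solves every test problem that $\mathcal V$ solves, and take a good $\mathcal V$-box for an arbitrary problem.

We first eliminate the sides $\mathbf{TF}$, $\mathbf{TFN}$, $\mathbf{TFB}$, $\mathbf{TBN}$, and $\mathbf{FBN}$ by Lemma 2(a)–(c). The result is still a $\mathcal V$-box, because $\mathbf T=\mathbf{TF}\cap\mathbf{TB}=\mathbf{TFN}\cap\mathbf{TB}$, $\mathbf F=\neg\mathbf T$, and $\mathbf{BN}=\mathbf{TBN}\cap\mathbf{FBN}$. Its sides lie in
$$\mathcal V_0\cup\{\mathbf T,\mathbf F,\mathbf N,\mathbf{BN},\mathbf{TN},\mathbf{FN}\}.$$
By the first three tests, all its sides other than $\mathbf{TN}$ and $\mathbf{FN}$ belong to $\mathcal W$.

We are done unless $\mathbf{TN}\in\mathcal V\setminus\mathcal W$. In that case, the fourth test gives $\mathbf{BN}\in\mathcal W$. Also $\mathbf T,\mathbf F,\mathbf N\in\mathcal V_\triangle\subseteq\mathcal V$, so these three signs are in $\mathcal W$. Applying Lemma 2(d) to the sides $\mathbf{TN}$ and $\mathbf{FN}$ yields a good $\mathcal W$-box.

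It remains to count the possible sets of solved tests. By Lemma 3, a vocabulary that solves $\mathbb P_3$ solves $\mathbb P_4$. One that solves $\mathbb P_4$ but not $\mathbb P_3$ contains $\mathcal V_\triangle$, so it solves $\mathbb P_1$ and $\mathbb P_2$. This leaves the nine sets in Table 1. All of them occur: for $S\subseteq\{\mathbf T,\mathbf N,\mathbf{BN}\}$, the vocabulary generated by $S$ is $\mathcal V_0\cup S$, together with $\mathbf F$ if $\mathbf T\in S$, so Lemma 3 gives the stated entries. ∎

The restriction to one-variable literals is essential. BIK also define non-atomic literals $\bullet\phi$, satisfied iff $\phi$ has the value $\mathbf B$ or $\mathbf N$. Two-variable literals of this kind already make solvability trivial.

**Proposition 1.** *If $\Gamma\neq\varnothing$, then $\bigwedge_{p,q\in X}\bullet(p\wedge q)$ meets the three semantic conditions on a proper solution of $\langle\Gamma,\chi\rangle$.*

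*Proof.* The conjuncts with $p=q$ give every variable the value $\mathbf B$ or $\mathbf N$. In $\mathsf{BD}$, conjunction is idempotent and $\mathbf B\wedge\mathbf N=\mathbf F$. So the formula has exactly two models, the constant valuations $\mathbf B$ and $\mathbf N$. The first satisfies $\Gamma$ and $\chi$, and the second satisfies neither. ∎

In particular, the parenthetical remark in Example 3 of BIK, that no formula with $\circ$ solves $\mathbb P_2$, is too strong. Their claim about atomic terms is unaffected.

## 4 Explanation and Variable Sharing

If $\phi\models_{\mathsf{BD}}\chi$, then $\phi$ and $\chi$ have a variable in common. This is the variable-sharing property of relevance logic (Anderson and Belnap 1975). The converse clearly fails. It fails for explanation too: $\langle\{p\vee q\},p\wedge q\rangle$ has no good box $R$, since $x\in R\cap U$ and $y\in R\cap D$ would give $y[p\mapsto x(p)]\in R\cap U\cap D$. We show that it becomes true if we count only essential variables and allow the explanation to go in either direction.

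**Definition 6.** Let $\phi,\chi\in\mathcal L_{\mathsf{BD}}$.

- A propositional literal is *essential* in $\phi$ if the Boolean function of $\phi$ under (1) depends on the corresponding coordinate. A variable $p$ is *essential* in $\phi$ if $p$ or $\neg p$ is an essential literal.
- We say that $\phi$ *$\mathcal V$-explains* $\chi$ if some $\mathcal V$-box is good for the theory $\{\phi\}$ and the observation $\chi$.
- The two formulas are *$\mathcal V$-linked* if one of them $\mathcal V$-explains the other.

If $\phi\models_{\mathsf{BD}}\chi$, the box $\mathbf 4^X$ is good. Otherwise, $\phi$ $\mathcal V$-explains $\chi$ iff $\langle\{\phi\},\chi\rangle$ is $\mathcal V$-solvable. Hence linkage depends only on the degree of $\mathcal V$.

We begin with a lemma on Boolean functions. A *subcube* of $\{0,1\}^m$ is a set obtained by fixing some coordinates.

**Lemma 4.** *Let $f,g:\{0,1\}^m\to\{0,1\}$ be monotone functions that depend on a common coordinate. There is a subcube on which both are non-constant and one of them equals $1$ only at the greatest point.*

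*Proof.* Restrict $f$ and $g$ to a subcube of least dimension on which they still depend on a common coordinate $i$. Let $J$ be the set of its other free coordinates. Fixing $i$ to $0$ or $1$ gives functions $f_0\leq f_1$ and $g_0\le g_1$, whose arguments we view as subsets of $J$. Call $s\subseteq J$ *pivotal* for $f$ if $f_0(s)=0$ and $f_1(s)=1$, and likewise for $g$.

Let $s$ be pivotal for $f$ and $t$ pivotal for $g$. If they agreed on some coordinate, we could fix it and lower the dimension. Hence $t=J\setminus s$. This holds for every such pair, so $s$ and $t$ are the unique pivotal sets of $f$ and $g$. By uniqueness and monotonicity,
$$f_1(s\setminus\{j\})=0\quad(j\in s),\qquad f_0(s\cup\{k\})=1\quad(k\in t).\tag{2}$$
Thus $f_1$ depends on every coordinate in $s$, and $f_0$ on every coordinate in $t$. Symmetrically, $g_1$ depends on every coordinate in $t$, and $g_0$ on every coordinate in $s$.

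By minimality, $f_1$ and $g_1$ depend on no common coordinate, and the same holds for $f_0$ and $g_0$. Therefore $f_1$ ignores the coordinates in $t$, and $f_0$ ignores those in $s$. If there were $j\in s$ and $k\in t$, then (2) would give
$$f_1(t)=f_1(\varnothing)\leq f_1(s\setminus\{j\})=0,\qquad f_0(t)=f_0(J)\geq f_0(s\cup\{k\})=1,$$
contrary to $f_0\le f_1$. So $s=J$ or $t=J$, and by symmetry we may assume $s=J$. Then $f_0(J)=0$, and $f_1(J\setminus\{j\})=0$ for all $j\in J$. Hence $f$ equals $1$ only at the greatest point. ∎

**Theorem 3.**

1. *Two formulas of $\mathcal L_{\mathsf{BD}}$ are $\mathcal V_\triangle$-linked iff they have a common essential literal.*
2. *They are $\mathcal V_{\mathsf{all}}$-linked iff they have a common essential variable.*
3. *Statement 1 holds with a vocabulary $\mathcal V$ in place of $\mathcal V_\triangle$ iff $\mathcal V\approx\mathcal V_\triangle$. Statement 2 holds with $\mathcal V$ in place of $\mathcal V_{\mathsf{all}}$ iff $\mathcal V\approx\mathcal V_{\mathsf{all}}$.*

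*Proof.* For Statement 1, note that (1) maps the $\mathcal V_\triangle$-boxes exactly onto the subcubes. Suppose that $\phi$ and $\chi$ have a common essential literal, and take the subcube from Lemma 4. On it, one formula is satisfied only at the greatest point. The other is monotone and non-constant, so it is satisfied at the greatest point and not at the least. Hence the first formula explains the second.

Conversely, suppose that they have no common essential literal. If a subcube contains $x\in U$ and $y\in D$, it contains the point that agrees with $x$ on the essential literals of the theory and with $y$ on all other literals. This point is in $U\cap D$. So no subcube is good, in either direction.

For Statement 2, the same argument with variables in place of literals shows that linked formulas have a common essential variable. Now let $p$ be essential in both $\phi$ and $\chi$. By Statement 1, we may assume that their sets of essential literals are disjoint. Then one of the literals $p,\neg p$ is essential only in $\phi$, and the other only in $\chi$. By disjointness, we can fix all remaining literals so that $\phi$ reduces to the former and, simultaneously, $\chi$ reduces to the latter. This fixes the value of every variable except $p$. With the side $\mathbf{BN}$ for $p$, we obtain a box that is good in both directions.

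For Statement 3, only necessity needs proof. In either case, $\mathcal V$ links all pairs with a common essential literal. We use three pairs, each with the common essential literal $q$.

*(i) $\phi=(p\wedge q)\vee\neg p$ and $\chi=(r\wedge q)\vee\neg r$.* By symmetry, let a $\mathcal V$-box $R$ witness that $\phi$ explains $\chi$. Take $y\in R\cap D$ and $a\in R_p$. Since $p$ does not occur in $\chi$, we have $y[p\mapsto a]\in R\cap D$, so this point does not satisfy $\phi$. Hence $R_p\subseteq\mathbf{TN}$. As $R$ contains a model of $\phi$, we have $R_p\neq\mathbf N$. Thus $\mathbf T=R_p\cap\mathbf{TB}\in\mathcal V$.

*(ii) $\phi=p\vee\neg p\vee q$ and $\chi=r\vee\neg r\vee q$.* The same reasoning gives $R_p=\mathbf N$, so $\mathbf N\in\mathcal V$.

*(iii) $\phi=(p\wedge q)\vee\neg p$ and $\chi=p\vee q$.* Let the $\mathcal V$-box $R$ be good in one of the two directions. It contains a point $y$ that satisfies neither formula, so $y(p)=\mathbf N$ and $y(q)\in\mathbf{FN}$. It also contains a point that satisfies both, and there the value of $p$ is not $\mathbf N$. Now $y[p\mapsto\mathbf F]$ satisfies only $\phi$, and $y[p\mapsto\mathbf T]$ satisfies only $\chi$, so $R_p$ omits $\mathbf T$ or $\mathbf F$. Hence $R_p$ is one of $\mathbf{TN},\mathbf{FN},\mathbf{BN},\mathbf{TBN},\mathbf{FBN}$. It follows that $\mathcal V$ contains $\mathbf{TN}$ or $\mathbf{BN}$.

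By Lemma 3, $\mathcal V$ solves $\mathbb P_1$, $\mathbb P_2$, and $\mathbb P_4$. By Theorem 2, $\mathcal V\approx\mathcal V_\triangle$ or $\mathcal V\approx\mathcal V_{\mathsf{all}}$. The formulas $p$ and $\neg p$ share an essential variable but no essential literal, so each of these two degrees satisfies only its own statement. ∎

When the observation is a clause, the direction is determined as well.

**Corollary 1.** *Let $\Gamma\ne\varnothing$, and let $\chi$ be a disjunction of propositional literals. The problem $\langle\Gamma,\chi\rangle$ is $\mathcal V_\triangle$-solvable iff some literal of $\chi$ is essential in $\bigwedge\Gamma$. It is $\mathcal V_{\mathsf{all}}$-solvable iff some variable of $\chi$ is essential in $\bigwedge\Gamma$.*

*Proof.* The essential literals of $\chi$ are exactly those that occur in it, so necessity follows from Theorem 3. For sufficiency, take the subcube from Lemma 4. If $\bigwedge\Gamma$ is satisfied only at its greatest point, we are done. Otherwise $\chi$ is, and since $\chi$ is a clause, the subcube has dimension one. The two formulas then coincide on it. The remaining construction in the proof of Theorem 3(2) works in both directions. ∎

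## 5 Complexity of Solution Existence

Table 2 summarises Sections 5.1 and 5.2. The bounds hold whether $\Gamma\not\models\chi$ is promised or has to be checked. Indeed, this condition is in $\mathsf{NP}$. For CNF inputs in $\mathsf{BD}$, it says that some clause of $\chi$ includes no clause of $\Gamma$.

| Existence of a proper solution | Arbitrary $\Gamma,\chi$ | $\Gamma,\chi$ in CNF |
|---|---|---|
| $\mathsf{BD}$, any vocabulary | $\mathsf{NP}$-complete | in $\mathsf P$ |
| $\mathsf{CPL}$, all literals | $\Sigma^{\mathsf P}_2$-complete | $\mathsf{NP}$-complete |

*Table 2: Complexity when every propositional literal is a hypothesis.*

### 5.1 Theories in $\mathcal L_{\mathsf{BD}}$

Recognising a given proper solution is $\mathsf{coNP}$-complete for $\triangle$-terms and $\mathsf{DP}$-complete for $\circ$-terms (BIK, Theorems 9 and 10). Guessing an arbitrary solution therefore gives no $\mathsf{NP}$ bound. We show instead that some solution is easy to recognise.

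Call $\mathsf H$ *open* if it contains $p$ and $\neg p$ for every $p\in X$. Fix a problem with an open $\mathsf H$. Let $\mathcal H_p$ consist of $\mathbf 4$ and all non-empty intersections of signs that $\mathsf H$ offers for $p$. Then $\mathcal V_0\subseteq\mathcal H_p$, but $\mathcal H_p$ may vary with $p$ and need not be closed under mirror images. An *$\mathsf H$-box* is a box with $R_p\in\mathcal H_p$ for all $p$.

A sign is *bounded* if it has a least and a greatest element. The only unbounded signs are $\mathbf{TF}$, $\mathbf{TFN}$, and $\mathbf{TFB}$.

**Definition 7.** Let $y\in D$. A bounded sign $A\in\mathcal H_p$ is *tight* at $(y,p)$ if $\min A=y(p)$ and $y[p\mapsto a]\notin D$ for every $a\in A\setminus\{y(p)\}$. A *certificate* is a box with a least point $y\in D\setminus U$ and a greatest point in $U$, such that each side $R_p$ is tight at $(y,p)$.

Certificates can be recognised in polynomial time.

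**Lemma 5.** *Every certificate is a good $\mathsf H$-box. Every solvable problem with an open $\mathsf H$ has a certificate.*

*Proof.* Let $R$ be a certificate with least point $y$, and let $z\in R$ differ from $y$ at $p$. Then $z\geq y[p\mapsto z(p)]$, and the latter point is outside $D$, so $z\notin D$. Thus $R\cap D=\{y\}$. Since $y\notin U$ and $R$ meets $U$, the box is good.

Now take a good $\mathsf H$-box. By Lemma 2(a) and (b), we can make all its sides bounded. The new sides lie in $\mathcal H_p$, since $\mathbf T$ and $\mathbf F$ are obtained by intersecting the old side with $\mathbf{TB}$ and $\mathbf{FB}$.

Choose an inclusion-minimal good $\mathsf H$-box $R$ with bounded sides. Its greatest point $x$ lies in $U$, and its least point $y$ lies in $D$ and hence outside $U$. For $z\in R\cap D$, consider $R'=\{v\in R\mid v\geq z\}$. Its sides are bounded and are intersections of sides of $R$ with members of $\mathcal V_0$. It contains $x$ and $z$, so it is a good $\mathsf H$-box. By minimality, $R'=R$ and $z=y$. Thus $R\cap D=\{y\}$, and all sides are tight. ∎

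A certificate can be found greedily from any suitable upper bound on its least point.

**Lemma 6.** *There is a polynomial-time procedure that, given a problem with an open $\mathsf H$ and a valuation $z\in D\setminus U$, either returns a certificate or fails. It does not fail if some certificate has a least point $y^*\le z$.*

*Proof.* The procedure is as follows.

1. Set $y:=z$.
2. While there is a variable $p$ with no tight sign at $(y,p)$: fail if $y(p)=\mathbf N$, and otherwise set $y(p):=\mathbf N$.
3. For each $p$, choose a sign $R_p$ that is tight at $(y,p)$ and has the greatest possible maximum.
4. Return $R$ if its greatest point lies in $U$. Otherwise fail.

Step 2 changes each variable at most once. The valuation $y$ stays in $D\setminus U$ because this set is closed downwards. For Step 3, the only incomparable values are $\mathbf T$ and $\mathbf F$. If both are maxima of tight signs, then $y(p)=\mathbf N$ and $y[p\mapsto\mathbf T],y[p\mapsto\mathbf F]\notin D$, so $\mathbf 4$ is tight as well. Hence Step 3 is well defined, and any returned box is a certificate.

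Let $R^*$ be a certificate with least point $y^*\le z$ and greatest point $x^*$. Since $D$ is closed downwards,
$$\text{if }y^*\leq y\text{ and }y^*(p)=y(p),\text{ then }R^*_p\text{ is tight at }(y,p).\tag{3}$$
We claim that Step 2 preserves $y^*\le y$ and does not fail. Suppose that no sign is tight at $(y,p)$. By (3), $y^*(p)<y(p)$. Also $y(p)\ne\mathbf B$, since otherwise the sign $\mathbf B$ would be tight. Hence $y(p)\in\{\mathbf T,\mathbf F\}$ and $y^*(p)=\mathbf N$, which proves the claim.

It remains to show that $\max R_p\geq x^*(p)$ for all $p$, as Step 4 then succeeds. This is clear if $x^*(p)\leq y(p)$, and it follows from (3) if $y^*(p)=y(p)$. In the remaining case, $y(p)\in\{\mathbf T,\mathbf F\}$ and $x^*(p)\neq y^*(p)$. Tightness of $R^*_p$ gives $y^*[p\mapsto x^*(p)]\notin D$, and so $y[p\mapsto\mathbf B]\notin D$. Thus $\{y(p),\mathbf B\}\in\mathcal V_0$ is tight, and $\max R_p=\mathbf B$. ∎

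**Theorem 4.** *Consider abduction problems with an open set of hypotheses.*

1. *Solvability is $\mathsf{NP}$-complete. So is $\mathcal V$-solvability, for every fixed vocabulary $\mathcal V$.*
2. *If $\Gamma$ is a set of clauses and $\chi$ is a conjunction of clauses, one can in polynomial time find a proper solution or determine that none exists.*

*Proof.* Membership in $\mathsf{NP}$ follows from Lemma 5. For hardness, let $\psi$ be a CNF over $p_1,\dots,p_n$, let $q$ be fresh, and put
$$\Gamma=\{q\},\qquad\chi=(q\wedge\psi)\vee\kappa,\qquad\kappa=\bigvee_{i=1}^n(p_i\wedge\neg p_i).$$
Giving $q$ the value $\mathbf T$ and every $p_i$ the value $\mathbf N$ shows that $\Gamma\not\models_{\mathsf{BD}}\chi$.

Suppose that $\psi$ has a classical model, and let $\tau$ be the conjunction of the literals true in it. Then $q,\tau\models_{\mathsf{BD}}\chi$, and $q\wedge\tau$ is satisfiable. The model, extended by $q\mapsto\mathbf N$, satisfies $\tau$ but not $\chi$. So the problem is $\mathcal V_0$-solvable.

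Suppose that $\psi$ has no classical model. Then every valuation that satisfies $\psi$ gives some $p_i$ the value $\mathbf B$, for otherwise raising each $\mathbf N$ to $\mathbf T$ would produce such a model. Hence $\chi$ and $\kappa$ have the same models, and $q$ is not essential in $\chi$. By Theorem 3(2), the problem is not $\mathcal V_{\mathsf{all}}$-solvable. The reduction thus works for every vocabulary.

For Statement 2, take a clause $c$ of $\Gamma$ and a clause $c'$ of $\chi$. Let $z_{c,c'}$ satisfy exactly the propositional literals that occur in neither clause. It exists by (1) and lies in $D\setminus U$. Every point of $D\setminus U$ fails some clause $c$ of $\Gamma$ and some clause $c'$ of $\chi$, so it lies below $z_{c,c'}$. By Lemmas 5 and 6, it suffices to run the procedure on each $z_{c,c'}$. ∎

### 5.2 Comparison with $\mathsf{CPL}$

The classical bounds are close to the known results on novelty mentioned in Section 1, and we claim no originality for them. We include a proof for our exact formulation. Boxes are now subcubes of $\{0,1\}^X$, and $U$, $D$, and goodness refer to classical satisfaction.

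**Proposition 2.** *With all propositional literals as hypotheses, the existence of a proper classical solution is $\Sigma^{\mathsf P}_2$-complete. It is $\mathsf{NP}$-complete if $\Gamma$ and $\chi$ are in CNF.*

*Proof.* For membership in $\Sigma^{\mathsf P}_2$, guess a term and check it with an $\mathsf{NP}$ oracle. For hardness, consider $\exists\vec s\,\forall\vec w\,\psi$ with $\vec w$ non-empty. By conjoining a fresh existential variable, we may assume that $\psi$ is not valid. Put
$$\Gamma=\Big\{\neg\psi\vee\bigwedge_j w_j\Big\},\qquad\chi=\psi\wedge\bigvee_j w_j.$$
Then $U\cap D$ is the non-empty set of countermodels of $\psi$. A good box avoids it, so it contains a point where all $w_j$ are true and a point where all are false. It therefore leaves $\vec w$ free, and any value it allows for $\vec s$ is a witness for the quantified formula. Conversely, fixing $\vec s$ to a witness gives a good box.

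For CNF inputs, take a good box $R$, a point $x\in R\cap U$, and a point $y\in R\cap D$ at least Hamming distance from $x$. The smallest box containing $x$ and $y$ is good and meets $D$ only in $y$. So we guess $x\in U$ and $y\in D\setminus U$. For each clause of $\chi$, the points of this box that falsify it form a subcube or the empty set, and we check that this set is contained in $\{y\}$.

For $\mathsf{NP}$-hardness, given a CNF $\psi$ and fresh $q,r$, let $\Gamma=\{\neg r\vee q\}\cup\{\neg q\vee c\mid c\text{ a clause of }\psi\}$ and $\chi=q$. Clearly $\Gamma\not\models_{\mathsf{CPL}}q$. If $\psi$ is satisfiable, $r$ is a proper solution. Otherwise $\Gamma\models_{\mathsf{CPL}}\neg q$, and there is no solution. ∎

### 5.3 Theories with Additional Literals

We now admit the new literals in theories and observations too. For a vocabulary $\mathcal W$, a *$\mathcal W$-formula* is built by $\wedge$ and $\vee$ from signed literals with signs in $\mathcal W$. Definitions 2–4 extend to such formulas without change.

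**Theorem 5.** *Fix a vocabulary $\mathcal W$, and let theories and observations consist of $\mathcal W$-formulas.*

1. *If every sign of $\mathcal W$ contains $\mathbf B$, or no sign of $\mathcal W$ other than $\mathbf 4$ contains $\mathbf N$, then $\mathcal V_{\mathsf{all}}$-solvability is $\mathsf{NP}$-complete.*
2. *Otherwise, $\mathcal V$-solvability is $\Sigma^{\mathsf P}_2$-complete for every vocabulary $\mathcal V\supseteq\mathcal W$.*

*Proof.* In Statement 1, hardness follows from Theorem 4, as $\mathcal V_0\subseteq\mathcal W$. For membership, we change the order on $\mathbf 4$. In the first case, put $\mathbf B$ above three pairwise incomparable values. In the second, put $\mathbf N$ below three pairwise incomparable values. All signs of $\mathcal W$ are then closed upwards. Hence $U$ is closed upwards, $D$ is closed downwards, and Lemma 1 holds for the new order.

Consider a side $R_p$ of a good box. If it meets $u\cap d$, we replace it by a singleton from $R_p\cap u\cap d$. Otherwise it contains some $a\in u\setminus d$ and $b\in d\setminus u$. In the first case, $\mathbf B\in u\setminus d$ and we use $\{b,\mathbf B\}$. In the second, $\mathbf N\in d\setminus u$ and we use $\{\mathbf N,a\}$.

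So there is a good box whose sides are chains. As in Lemma 5, an inclusion-minimal such box meets $D$ only in its least point. It is thus a certificate for the new order. As before, certificates are good and can be checked in polynomial time.

In Statement 2, membership holds by guessing a box. For hardness, we first partition $\mathbf 4$ into non-empty sets $S_0$ and $S_1$ that are unions of signs of $\mathcal W$. Take $A,C\in\mathcal W$ with $\mathbf B\notin A$ and $\mathbf N\in C\ne\mathbf 4$. The sign $C\cap\neg C\in\mathcal W$ is $\mathbf N$, $\mathbf{TFN}$, or $\mathbf{BN}$.

- If $\mathbf N\in\mathcal W$, let $S_0=\mathbf N$ and $S_1=\mathbf{TB}\cup\mathbf{FB}$.
- If instead $\mathbf{TFN}\in\mathcal W$, let $S_0=\mathbf{TFN}$ and $S_1=\mathbf B$.
- Otherwise $\mathbf{BN}\in\mathcal W$ and $\mathbf N\notin\mathcal W$. Then $A\cap\mathbf{BN}=\varnothing$, and we let $S_0=\mathbf{BN}$ and $S_1=A\cup\neg A=\mathbf{TF}$.

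Given a classical problem in negation normal form, replace each literal $p$ by a disjunction expressing $p{:}S_1$, and each literal $\neg p$ by one expressing $p{:}S_0$. Let $h:\mathbf 4^X\to\{0,1\}^X$ send $S_i$ to $i$ in every coordinate. The new sets $U$ and $D$ are the preimages of the old ones under $h$. Hence a box $R$ is good iff the classical box $h(R)$ is good.

Every classical box is $h(R)$ for some $\mathcal W$-box $R$: use $\mathbf 4$ for a free variable, and a sign contained in $S_i$ for a variable fixed to $i$. Hardness now follows from Proposition 2. ∎

For instance, with all signed literals as hypotheses, the problem stays in $\mathsf{NP}$ if theories and observations may use $\circ p$, and also if they may use $\bullet p$. It is $\Sigma^{\mathsf P}_2$-complete if they may use both, or if they may use $\neg\triangle p$ and $\neg\triangle\neg p$.

## 6 Discussion and Future Work

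Our results support the choice of connectives made by BIK. Their two vocabularies lie directly below the greatest of the nine degrees, and together they attain it. Moreover, the degree of $\triangle$ is the only one in which linkage coincides with sharing an essential literal. For $\mathcal L_{\mathsf{BD}}$-theories and observations, combining the two vocabularies does not make solution existence harder as long as all propositional literals are admitted.

Several questions remain. The replacements in Lemma 2 preserve solvability but need not preserve length or minimality, so vocabularies of the same degree may differ in how concise their explanations are. We have also assumed that $p$ and $\neg p$ are hypotheses. This excludes explanations that speak only about reliability, built from $\circ p$ and $\bullet p$ alone, and our certificates do not apply to them. Finally, Proposition 1 shows that one two-variable literal explains every observation from every non-empty theory. It would be useful to know which literals of higher arity give degrees between this extreme and the nine found here.
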